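# Inconsistency of minimum evolution with distance-dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum evolution (ME) fits branch lengths to a distance matrix by least squares and selects the topology with the smallest total length. It is statistically consistent when the least squares weights are constant, or multiplicative along the topology being evaluated. The weights of Fitch and Margoliash, and those derived from the variances of sequence distances, are instead functions of the distances. We prove that ME with a continuous positive weight function is consistent for all numbers of taxa if and only if the function is constant. This holds whether negative branch lengths are summed, ignored or taken in absolute value. ME is also inconsistent with generalized least squares under the correct Jukes–Cantor covariances, and with nonnegativity constraints even for constant weights. For Fitch–Margoliash weights, failure is typical in a standard model. On a large random Yule tree with equal, or independent and nearly equal, branch lengths, and with exact distances, every incorrect arrangement of a fixed number of the oldest clades is shorter than the correct one with probability tending to one. To leading order, its advantage is proportional to its squared error.

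## Introduction

Estimates of evolutionary distance become less precise as the distance grows. For this reason, the branch lengths of a topology $T$ are often fitted by weighted least squares (WLS), that is, by minimizing

$$\sum_{i<j} w_{ij}\,(\delta_{ij}-d^T_{ij})^2,\qquad w_{ij}=f(\delta_{ij}). \tag{1}$$

Here $\delta_{ij}$ is the estimated distance between taxa $i$ and $j$, $d^T_{ij}$ is their distance in the fitted tree, and $1/f$ models the variance. Ordinary least squares (OLS) takes $f$ constant. Fitch and Margoliash [1] take $f(d)=d^{-2}$, Beyer et al. [2] take $f(d)=d^{-1}$, and substitution models lead to weights that decay exponentially [3, 4]. Generalized least squares (GLS) also accounts for the covariances between distances [4].

The minimum evolution (ME) principle [5, 6] then selects the topology whose fitted tree is shortest. Efficient algorithms exist for combining it with all of these fits [7]. The first requirement on such a method is statistical consistency: it should return the correct tree once the distances are accurate enough.

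Rzhetsky and Nei [6] proved that ME is consistent with OLS. Their result was extended to taxon-specific weights by Denis and Gascuel [8], and to balanced weights by Desper and Gascuel [9]. Pardi and Gascuel [10] unified these results by proving consistency for their $(\gamma,\lambda)$-formulae. These include WLS with any weights that are multiplicative along the candidate topology, in the sense of Mihaescu and Pachter [11]. In the other direction, Gascuel, Bryant and Denis [12] exhibited particular variance and covariance matrices for which ME is inconsistent.

These results do not settle the case of (1). Its weights are usually not multiplicative on a candidate topology, and they cannot be chosen freely in a counterexample, because the correct tree determines them. To our knowledge, consistency has remained open even for the weights of Fitch and Margoliash. Since realistic variances are approximately multiplicative [10, 11], one might expect the positive results to extend to them. We show that they do not:

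1. Among continuous positive weight functions, only the constants make ME consistent. For Fitch–Margoliash weights and the classic definition of tree length, eight taxa suffice for a counterexample.
2. Two natural remedies also fail. ME is inconsistent with GLS under the correct Jukes–Cantor covariances. It is also inconsistent when branch lengths are constrained to be nonnegative, even with OLS.
3. For $f(d)=d^{-p}$, we determine to leading order how ME scores the arrangements of a fixed number of the oldest clades in a large Yule tree. If $0<p\le2$ and the branch lengths are equal, or independent and nearly equal, the correct arrangement has the worst score with probability tending to one.

## Preliminaries: Weight functions and tree length

We follow the terminology of [10]. Topologies are unrooted and binary. A *clade* is the set of taxa on one side of a branch, and its *root* is the endpoint of the branch on that side. A branch *belongs* to a clade if it lies on a path between two of its taxa. For a clade $A$, let $d^A_{ij}$ be 1 if exactly one of $i,j$ is in $A$, and 0 otherwise.

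A matrix $g$ is *$T$-additive* if it consists of the path lengths for some real branch lengths $(g_e)$ on $T$. These lengths are unique, and we write $\operatorname{len}(g)=\sum_e g_e$. The $T$-additive matrices form the linear span of the $d^A$ over the clades of $T$. Given positive weights, the *fit* of a matrix $\sigma$ on $T$ is its orthogonal projection $g$ on this space for the inner product $\langle y,z\rangle=\sum_{i<j}w_{ij}y_{ij}z_{ij}$. The *residual* is $r=\sigma-g$.

A *weight function* is any continuous $f:(0,\infty)\to(0,\infty)$. If the fit of $\delta$ on $T$ has branch lengths $\hat\ell_e$, then for a real number $x\le 1$ the method $\mathrm{ME}_x$ minimizes

$$L_x(T)=\sum_e\hat\ell_e+(1-x)\sum_e\max(0,-\hat\ell_e).$$

The values $x=+1$, $0$ and $-1$ correspond to summing negative lengths, ignoring them, and taking their absolute values [10]. A further variant, which we call $\mathrm{ME}_{\rm nn}$, minimizes (1) under the constraints $\hat\ell_e\ge0$ and uses $\sum_e\hat\ell_e$ as its score.

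The correct tree $T^*$ is binary and has positive branch lengths. A method is *consistent* if, for every such tree on any number of taxa, its output converges in probability to $T^*$ whenever $\delta$ converges in probability to $d^{T^*}$.

When $\delta=d^{T^*}$, the score of the correct topology is the length of $T^*$. We say that a method *fails at* $T^*$ if another topology then has a strictly smaller score. All the scores above are continuous in $\delta$. Failure at $T^*$ therefore implies that the probability of recovering its topology tends to zero as the estimates converge.

## Statistical inconsistency

Our first result classifies the weight functions that can be used with ME.

**Theorem 1.** *Let $f$ be a weight function and let $x\le1$ be real. With the weights $w_{ij}=f(\delta_{ij})$, $\mathrm{ME}_x$ is consistent if and only if $f$ is constant.*

The "if" part is known [6, 10, 12]. The converse is proved in SI Appendix 2. It does not require $f$ to be monotone or differentiable, and it applies however close $f$ is to a constant, although the counterexample may then need many taxa. It covers all nonconstant powers of the distance, the inverse Jukes–Cantor variance, and the versions of these obtained by adding a constant to the variance.

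One could suspect that the fault lies in neglecting correlations, or in allowing negative branch lengths. Under the Jukes–Cantor model, the asymptotic covariance of $\delta_{ij}$ and $\delta_{kl}$ is proportional to

$$V(s)=\exp(8s/3)+2\exp(4s/3)-3, \tag{2}$$

where $s$ is the length shared by the two corresponding paths in $T^*$ [3, 4].

**Theorem 2.** *(i) For every real $x\le1$, $\mathrm{ME}_x$ is inconsistent when branch lengths are fitted by GLS with the covariances (2) of the correct tree, or with consistent estimates of them. (ii) For every weight function, including the constants, $\mathrm{ME}_{\rm nn}$ fails at a tree with 24 taxa.*

The proof is also in SI Appendix 2. In part (i), the branch length estimates on the correct topology have the smallest asymptotic variance among linear estimates that are exact on additive data. The inconsistency comes from the lengths assigned to incorrect topologies.

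## Relationship with multiplicative weights

Suppose that $T$ differs from $T^*$ only outside a common clade $C$, and that the distances are exact. Suppose also that the weights factor as $w_{ij}=\alpha_i\beta_j$ for $i\in C$ and $j\notin C$, as weights multiplicative on $T$ do. Then the branches belonging to $C$ receive their correct lengths (SI Appendix 1). This is closely related to the independence of irrelevant pairs [11], which all $(\gamma,\lambda)$-formulae satisfy [10].

Without this factorization, different taxa of $C$ weigh the external residuals differently. Let $u_i$ be the resulting error in the fitted distance from the root of $C$ to taxon $i$. We show that the total error in the branch lengths of $C$ is exactly

$$\bar u_C+\frac12\sum_{A\subsetneq C}(\bar u_A-\tilde u_A). \tag{3}$$

The sum is over the proper subclades of $C$. The term $\bar u_A$ is the balanced average of $u$ over $A$, in the sense of Pauplin [13]. The term $\tilde u_A$ is the average in which each taxon counts in proportion to its total weight with the sibling clade of $A$.

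The sum in (3) has $2|C|-2$ terms. A single topological error can therefore produce a change in length that grows with the number of taxa, while its direct cost stays bounded. This proves Theorem 1 for every $f$ that is not an exponential. Exponential weights do factor across common clades, and they require a different construction.

## Large random trees

A counterexample does not show how widespread a failure is. We now consider the Yule model: start with three leaves around a node, and repeatedly give two children to a uniformly chosen leaf, until there are $n$ leaves. Give the branches independent lengths from a fixed distribution on an interval $[1,\beta]$, and call the result $T^*$. The case $\beta=1$ is that of equal lengths.

Fix $k\ge4$. The tree present when there were $k$ leaves is the *backbone*. Let $\tau^*$ be its topology and $d^*$ its distance matrix. Its leaves are the roots of clades $C_1,\dots,C_k$ of $T^*$, with relative sizes $\pi_a=|C_a|/n$. For any topology $\tau$ on $k$ leaves, let $T_\tau$ be obtained by arranging these clades according to $\tau$. Define

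$$R(\tau)=\min_{g\ \tau\text{-additive}}\ \sum_{a<b}\pi_a\pi_b\,(d^*_{ab}-g_{ab})^2 .$$

This is the OLS residual sum of squares of $T_\tau$ on exact distances, divided by $n^2$. It vanishes only for $\tau=\tau^*$.

**Theorem 3.** *Fix $p>0$, $k\ge4$, a real $x\le1$, and a branch length distribution on $[1,\beta]$. Let $\delta=d^{T^*}$ and $w_{ij}=\delta_{ij}^{-p}$.*

*(i) There is a constant $\kappa$, depending only on $p$ and on the branch length distribution, such that for every $\tau$*

$$L_x(T_\tau)-L_x(T^*)=-\big(\kappa R(\tau)+o(1)\big)\frac{n}{\ln^2 n},$$

*where $o(1)$ tends to zero in probability as $n\to\infty$.*

*(ii) For $0<p\le2$ there is a number $\beta_p>1$ such that $\kappa>0$ whenever $\beta\le\beta_p$. In that case, with probability tending to one, $L_x(T_\tau)<L_x(T^*)$ for every $\tau\neq\tau^*$.*

The proof is in SI Appendix 3. Part (ii) covers the weights of both Fitch and Margoliash and Beyer et al. The trees in question have no short internal branches and no long external ones. Nevertheless, ME favors the arrangements that fit the distances worst, by a margin that tends to infinity. Taking $k=4$ shows that $T^*$ is not even a local optimum for nearest neighbor interchanges (NNIs), so that hill climbing started from the correct tree moves away from it.

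## Discussion

Theorem 1 complements the consistency theorem of Pardi and Gascuel [10]. Weights that are multiplicative on each candidate topology always give a consistent method. A nonconstant function of the distances never does. This includes $w_{ij}=\exp(-\delta_{ij})$, which on exact data is multiplicative on the correct topology. Our results thus support the suggestion in [10] of modeling variances multiplicatively on the tree under evaluation. They do not affect methods that select the topology by minimizing (1), which are consistent.

Several questions remain. Theorem 3 is asymptotic, and it does not describe the tree that ME finally selects. We have not determined the sign of $\kappa$ for widely varying branch lengths. Finally, Theorem 1 says nothing about consistency restricted to clocklike trees, or about the limiting method $\mathrm{ME}_{-\infty}$, which discards every topology with a negative branch.

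## SI Appendix 1

We derive identity (3) (A1.1) and describe the effect of adding a taxon of small weight (A1.2). We then reduce the search for counterexamples to the fit of a single split (A1.3).

**A1.1 The normal equations.** Let $C$ be a clade of $T$ and let $g$ be $T$-additive. For a node or leaf $v$ in $C$, let $u_v$ be the sum of the $g_e$ along the path from the root of $C$ to $v$. If $i,j\in C$ have last common ancestor $v$, then

$$g_{ij}=u_i+u_j-2u_v. \tag{4}$$

If $A$ and $B$ are sibling subclades, the indicator of the pairs in $A\times B$ is $\frac12(d^A+d^B-d^{A\cup B})$. Hence a matrix $r$ is orthogonal to $d^A$ for all subclades $A\subseteq C$ if and only if

$$\sum_{j\neq i} w_{ij}r_{ij}=0\quad(i\in C),\qquad\sum_{i\in A,\,j\in B}w_{ij}r_{ij}=0\quad(A,B\subset C\text{ siblings}). \tag{5}$$

We call these the *row* and *block* equations.

Suppose that $\sigma$ vanishes within $C$, and that for $i\in C$, $j\notin C$, the entry $\sigma_{ij}$ depends only on $j$ and $w_{ij}=\alpha_i\beta_j$. Consider the best fit having zero lengths inside $C$. Its block sums vanish. Its row sums are proportional to $\alpha_i$ and add up to $\langle r,d^C\rangle=0$, so they vanish too. It is therefore the unrestricted fit, which justifies the claim about factoring weights in the main text.

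For a subclade $A$, define $\bar u_A=\sum_{i\in A}2^{-t_i}u_i$, where $t_i$ is the number of branches between $i$ and the root of $A$. If $A$ has sibling $B$, let $\tilde u_A$ be the average of $u_i$ over $A$ with weights proportional to $\sum_{j\in B}w_{ij}$.

**Lemma 1.** *Let $g$ be the fit on $T$ of a matrix that vanishes on the pairs within $C$. For every internal node $v$ of $C$, with child clades $A$ and $B$, we have $u_v=\frac12(\tilde u_A+\tilde u_B)$. The sum of the $g_e$ over the branches belonging to $C$ equals (3).*

*Proof.* Within $C$ we have $r=-g$, so the first claim follows from (4) and the block equation. The root has $u=0$, so the sum of the branch lengths is

$$\sum_{i\in C}u_i-\sum_{v\text{ internal}}u_v=\sum_{i\in C}u_i-\frac12\sum_{A\subsetneq C}\tilde u_A .$$

Finally, $\sum_iu_i=\bar u_C+\frac12\sum_{A\subsetneq C}\bar u_A$. Indeed, a leaf $t$ branches below the root has coefficient $2^{-t}+\frac12\sum_{s=0}^{t-1}2^{-s}=1$ on the right. ∎

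We also need the residual on four taxa. A matrix is additive on $ab|cd$ exactly when $g_{ac}+g_{bd}=g_{ad}+g_{bc}$. Suppose that $\sigma$ comes from the tree $ac|bd$ with internal length 1. Its residual on $ab|cd$ then satisfies $r_{ab}=r_{cd}=0$ and

$$w_{ad}r_{ad}=w_{bc}r_{bc}=-w_{ac}r_{ac}=-w_{bd}r_{bd}=F,\qquad F=\frac{2}{w_{ac}^{-1}+w_{bd}^{-1}+w_{ad}^{-1}+w_{bc}^{-1}}. \tag{6}$$

**A1.2 Adding a taxon of small weight.**

**Lemma 2.** *Obtain $T'$ from $T$ by attaching a new taxon $y$ to the external branch of taxon $c$. Fix a matrix $\sigma$ on the taxa of $T'$ and the weights of the old pairs, and let $g$ be the fit on $T$. Suppose that the weights $w_{yj}$, $j\ne c$, tend to zero and that their proportions tend to a probability vector $(\omega_j)$. Then the fit on $T'$ tends to the extension of $g$ given by*

$$g_{yc}=\sigma_{yc},\qquad g_{yj}=g_{cj}+s\quad(j\neq c),\qquad s=\sum_{j\ne c}\omega_j(\sigma_{yj}-g_{cj}).$$

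*In this limit the total length increases by $\frac12(\sigma_{yc}+s)$, and the new node is at distance $\frac12(\sigma_{yc}-s)$ from $c$.*

*Proof.* A $T'$-additive matrix is freely parameterized by its restriction to the old taxa, the entry $g_{yc}$, and the common difference $s=g_{yj}-g_{cj}$. For a given restriction, the optimal $g_{yc}$ is $\sigma_{yc}$ and the optimal $s$ is the weighted mean of $\sigma_{yj}-g_{cj}$. What remains is the old, strictly convex objective plus a quadratic function whose coefficients tend to zero. The external branches of $y$ and $c$ have lengths $\frac12(g_{yc}\pm s)$. ∎

**A1.3 Trees with short internal branches.** Testing ME on a single split is a standard idea [6, 14]. Here we must also control the weights, and we do so by making all internal branches short.

**Lemma 3.** *Let $T^*$ and $T$ be NNI-neighbors, and let $\sigma=d^S$, where $S$ is a clade of $T^*$ but not of $T$. Fix positive external lengths for $T^*$. Suppose that, as its internal lengths tend to zero, the linear fitting operator on $T$ tends to WLS with weights $w$. Let $g$ be the fit of $\sigma$ with these weights, and $g_0$ the length it gives to the branch of $T$ that is absent from $T^*$. If*

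$$\operatorname{len}(g)+(1-x)|g_0|<1, \tag{7}$$

*then $\mathrm{ME}_x$ fails at $T^*$ for some positive internal lengths.*

*Proof.* Choose $M>\max_e|g_e|$. Give length $\varepsilon$ to the branch defining $S$ and length $M\varepsilon$ to the other internal branches. Then $\delta=\delta^0+\varepsilon\sigma$, where $\delta^0$ is $T$-additive. The fit of $\delta$ on $T$ is $\delta^0+\varepsilon(g+o(1))$. For small $\varepsilon$, all branches common to the two trees have positive fitted length. Therefore

$$L_x(T)-L_x(T^*)\le\varepsilon\big(\operatorname{len}(g)+(1-x)|g_0|-1+o(1)\big)<0.\qquad∎$$

For a weight function $f$ and external lengths $a_i$, the limiting weights are $f(a_i+a_j)$.

## SI Appendix 2

We treat weights that do not factor (A2.1) and exponential weights (A2.2), and deduce Theorem 1 (A2.3). We then give the example with eight taxa (A2.4) and prove Theorem 2 (A2.5).

**A2.1 Weights that do not factor.** Suppose that every taxon has type 1 or 2, and that the weight of a pair is $K_{11}$, $K_{12}=K_{21}$ or $K_{22}$ according to its types.

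**Proposition 4.** *Assume that these weights are positive, that $K_{11}\ne K_{22}$, and that $K_{11}K_{22}\ne K_{12}^2$. For every real $x\le1$ there are NNI-neighbors $T^*$ and $T$, and an assignment of types, for which (7) holds.*

*Proof.* Let $X$ be a clade made of $N\ge2$ cherries, joined in any way, each containing one taxon of each type. Let $B$, $C$, $D$ be clades of $N$ taxa, each of a single type to be chosen later. Take $T^*=XB|CD$ and $T=XC|BD$.

Put $P=K_{11}+K_{12}$ and $Q=K_{12}+K_{22}$. Define a $T$-additive matrix $z$, with nonzero lengths only on branches belonging to $X$, by the following values of $u$:

- $Q$ at the leaves of type 1, and $-P$ at the leaves of type 2;
- $(Q-P)/2$ at the root of each cherry;
- 0 at all other nodes.

Then

$$\operatorname{len}(z)=N(Q-P)/2=N(K_{22}-K_{11})/2. \tag{8}$$

The matrix $z$ satisfies the block equations in $X$. It vanishes on each cherry, and the weighted sum of its four entries between two cherries is $2QK_{11}+2(Q-P)K_{12}-2PK_{22}=0$.

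Minimize the squared error over the matrices $g=h+tz$, where $t$ is real and $h$ has nonzero lengths only on the five branches connecting the four clades. We claim that the minimizer is the unrestricted fit. Its residual $r$ is orthogonal to the splits of these five branches, and it satisfies all the block equations in the four clades.

It remains to check the rows. The row sums of the taxa of $B$ are equal and add up to $\langle r,d^B\rangle=0$, so they vanish. The same holds for $C$ and $D$. In $X$, the row sums take two values $R_1,R_2$, according to type. The block equations give

$$0=\langle r,d^X\rangle=N(R_1+R_2),\qquad 0=\langle r,z\rangle=N(QR_1-PR_2).$$

Hence $R_1=R_2=0$, which proves the claim.

Divide the objective by $N^2$. The pairs in different clades contribute a quadratic function of $(h,t)$ that does not depend on $N$. It is strictly convex, since these entries of $g$ determine $t$ and then $h$. The pairs within $X$ contribute a fixed multiple of $(1-1/N)t^2$. Thus the minimizers converge, as $N\to\infty$, to the minimizer $(h_\infty,t_\infty)$ of a strictly convex quadratic function $\Phi$.

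To find the sign of $t_\infty$, first minimize $\Phi$ with $t=0$. This is a problem on four taxa. For $Y\in\{B,C,D\}$, the pair $XY$ has weight $W_Y=K_{1Y}+K_{2Y}$, where the index $Y$ stands for the type of $Y$. By (6), the residual $\rho$ satisfies $W_B\rho_{XB}=-F$, $W_D\rho_{XD}=F$ and $\rho_{XC}=0$, with $F>0$. Put $\alpha_Y=K_{1Y}/W_Y$. At this point,

$$\frac{\partial\Phi}{\partial t}=-2\sum_Y\rho_{XY}(QK_{1Y}-PK_{2Y})=-2F(P+Q)(\alpha_D-\alpha_B).$$

By convexity, $t_\infty$ has the sign of $\alpha_D-\alpha_B$.

The two types have different values of $\alpha$, because $K_{11}K_{22}\ne K_{12}^2$. We can therefore give $B$ and $D$ different types, in the order that makes $t_\infty(K_{22}-K_{11})<0$. The type of $C$ is arbitrary. By (8), $\operatorname{len}(g)\to-\infty$, while $g_0$ converges. Hence (7) holds for large $N$. ∎

**A2.2 Exponential weights.**

**Proposition 5.** *If $f(d)$ is proportional to $\exp(\eta d)$ with $\eta\ne0$, then $\mathrm{ME}_x$ is inconsistent for every real $x\le1$.*

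*Proof.* By changing the unit of length, assume $\eta=\pm1$. Let $\sigma$ be the distance matrix of the correct tree with its external lengths set to zero. Up to a common factor, the weights have the form

$$w_{ij}=m_im_j\exp(\eta\sigma_{ij}).$$

Any positive factors $m_i$ can be obtained by choosing the external lengths. These lengths can also be made arbitrarily large by adding a common constant. They pass unchanged into the fit, so the external fitted lengths can be kept positive. It is therefore enough to find $\sigma$ and $(m_i)$ for which the fit of $\sigma$ on some $T$ is shorter than the correct tree, after penalizing its negative *internal* branches. We may use a multifurcating correct tree, since a strict inequality survives its resolution by short branches.

We take taxa $a,b,c,d,y_1,\dots,y_N$, and let $\sigma$ be the distance between the following positions on a line:

| | $a$ | $c$ | $b,d$ | $y_1,\dots,y_N$ |
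|---|---|---|---|---|
| $\eta=-1$ | $-t$ | $0$ | $1$ | $-t$ |
| $\eta=+1$ | $0$ | $0$ | $1$ | $t$ |

Here $t>0$, and $t<1$ in the second row. In both cases the first four taxa form the tree $ac|bd$ with internal length 1.

Fit these four taxa on $ab|cd$. Choose $m_a$ and $m_c$ so small that (6) gives $r_{ac}<-1.9$. In the first row, a change of $t$ can be compensated by a change of $m_a$. We may thus regard the six weights and the six residuals as independent of $t$.

Now attach one taxon $y$ to the external branch of $c$, and let $m_y\to0$. In both rows, the vector $(\omega_a,\omega_b,\omega_d)$ of Lemma 2 is proportional to $(Ew_{ca},w_{cb},w_{cd})$, where $E=\exp(2t)$. The length increases by

$$\frac12\sum_j\omega_j(\sigma_{yc}+\sigma_{yj}-\sigma_{cj}+r_{cj}).$$

By the row equation of $c$, this is a positive multiple of

$$\begin{cases}2t(w_{cb}+w_{cd})+(E-1)w_{ca}r_{ac}&\text{if }\eta=-1,\\ 2tE\,w_{ca}+(E-1)w_{ca}r_{ac}&\text{if }\eta=+1.\end{cases}$$

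The first expression is negative for large $t$. The second is negative for $t=1/2$, since $r_{ac}<-1.9$. Fix such a $t$, and write the increase as $-\Delta$, with $\Delta>0$.

Construct $T$ by attaching $y_1,\dots,y_N$ successively to the current external branch of $c$. Let $m_{y_N}\to0$, then $m_{y_{N-1}}\to0$, and so on. In this iterated limit, the earlier $y$'s have proportion zero in the vector $\omega$ of each later one. By Lemma 2, every insertion changes the length by $-\Delta$, and all the new nodes are at the same fitted distance from $c$.

The internal branches between consecutive new nodes therefore have length zero, and the two other internal lengths do not depend on $N$. The penalty is independent of $N$, as is the correct length, while the fitted length is a constant minus $N\Delta$. A large $N$, and positive factors close enough to the iterated limit, give the required inequality. ∎

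**A2.3 Proof of Theorem 1.** For constant $f$, the fit is OLS, which is given by $(\gamma,\lambda)$-formulae. For these formulae, $\mathrm{ME}_x$ is consistent for all $x\le1$ [10, SI Corollary 10].

Let $f$ be nonconstant, and put $\psi=\ln f$. If $\psi$ is affine, apply Proposition 5. Otherwise, we claim that there are $s,t>0$ with

$$\psi(s)\ne\psi(t),\qquad \psi(s)+\psi(t)\ne2\psi\big((s+t)/2\big).$$

Suppose not. Repeated bisection and continuity then show that $\psi$ is affine on every interval whose endpoints have different values. Fix one such interval $J$. Any point $s\notin J$ has a value different from that of some interior point of $J$. So $\psi$ is affine on an interval that contains $s$ and overlaps $J$ in a segment. It follows that $\psi$ is affine everywhere, a contradiction.

Give external length $s/2$ to the taxa of type 1 and $t/2$ to those of type 2. The limiting weights $K_{11}=f(s)$, $K_{12}=f((s+t)/2)$ and $K_{22}=f(t)$ satisfy the hypotheses of Proposition 4. Lemma 3 completes the proof. ∎

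**A2.4 Eight taxa with Fitch–Margoliash weights.** We apply Lemma 3 with $f(d)=d^{-2}$ and $x=1$. Start from $T^*=ac|bd$ and $T=ab|cd$. Give $a$ and $c$ external length 1, and let the external lengths of $b$ and $d$ tend to zero. By (6), the residuals tend to

$$r_{ac}=-4/3,\qquad r_{ad}=r_{bc}=1/3,\qquad r_{ab}=r_{cd}=r_{bd}=0.$$

The fitted length $\frac12(g_{ab}+g_{bc}+g_{cd}+g_{da})$ tends to $5/3$.

In both trees, attach $y_1,y_2,y_3,y_4$ successively to the external branches of $a,c,a,c$. Give each an external length much larger than all the previous ones. In the iterated limit, the vectors $\omega$ of Lemma 2 are uniform. When $y$ is attached next to $i$, the shift $s$ is then the mean of the residuals $r_{ij}$ over the other taxa already present. The new residuals are $r_{yi}=0$ and $r_{yj}=r_{ij}-s$.

| Taxon | Next to | Shift $s$ | Residual used later |
|---|---|---|---|
| $y_1$ | $a$ | $(-1)/3=-1/3$ | $r_{y_1c}=-1$ |
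| $y_2$ | $c$ | $(-2)/4=-1/2$ | $r_{y_2a}=-5/6$ |
| $y_3$ | $a$ | $(-11/6)/5=-11/30$ | $r_{y_3c}=-29/30$ |
| $y_4$ | $c$ | $(-89/30)/6=-89/180$ | |

The shifts add up to $-61/36$. Thus $\operatorname{len}(g)$ tends to $5/3-61/72=59/72<1$, and $\mathrm{ME}_{+1}$ fails at a tree with eight taxa.

**A2.5 Proof of Theorem 2.**

*Part (i).* Fix external lengths $a_i>0$ and let the internal lengths tend to zero. The covariance matrix tends to

$$\Sigma=\Lambda+\sum_iV(a_i)\,d^{\{i\}}(d^{\{i\}})^{\mathsf T},$$

where $\Lambda$ is diagonal. With $A_i=\exp(4a_i/3)$, its diagonal entries are

$$V(a_i+a_j)-V(a_i)-V(a_j)=(A_i-1)(A_j-1)\big[(A_i+1)(A_j+1)+2\big]>0.$$

In particular, $\Sigma$ is positive definite and the GLS operator converges.

The GLS residuals are the vectors $\Sigma y$, where $y$ is orthogonal to all $T$-additive matrices in the unweighted inner product. For these vectors $\Sigma y=\Lambda y$, because each $d^{\{i\}}$ is $T$-additive. So the limiting fit is WLS with weights $\Lambda^{-1}$. (This is a case of a classical observation of Rao [15].)

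Use two different external lengths, one for each type. The entries of $\Lambda$ increase strictly with the $A_i$, so $K_{11}\ne K_{22}$. Moreover,

$$\big[(A_1+1)^2+2\big]\big[(A_2+1)^2+2\big]-\big[(A_1+1)(A_2+1)+2\big]^2=2(A_1-A_2)^2\ne0,$$

so $K_{11}K_{22}\ne K_{12}^2$. Proposition 4 and Lemma 3 apply. The resulting strict inequality persists under small changes of the covariance matrix, which covers consistent estimates.

*Part (ii).* Let $A,B,C,D$ be clades of sizes $15,1,4,4$. Take $T^*=AB|CD$, with external lengths 1 and all internal lengths $\varepsilon$, and take $T=AC|BD$.

Consider first constant weights. Give length zero to the central branch of $T$. Give all other branches their correct lengths, except that the four branches leading to $A,B,C,D$ are changed by $44,-12,15,15$, in units of $\varepsilon/63$. For small $\varepsilon$ all these other branches are positive. The residuals vanish within the four clades, and in the same units they are

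$$r_{AB}=-32,\qquad r_{CD}=-30,\qquad r_{AC}=r_{AD}=4,\qquad r_{BC}=r_{BD}=60.$$

The row sums are $-32+8\cdot4$ in $A$, $-15\cdot32+8\cdot60$ in $B$, and $15\cdot4+60-4\cdot30$ in $C$ and $D$. All are zero. By (5), the objective is stationary in every noncentral branch length.

The residuals across the central branch add up to $-480+240+240-480<0$, so lengthening this branch increases the objective. By convexity, we have found the constrained optimum. Its total length is smaller than that of $T^*$ by $\varepsilon-62\varepsilon/63=\varepsilon/63$.

For general $f$, subtract the unit external lengths and divide by $\varepsilon$. This gives a strictly convex quadratic program with fixed data, in which we constrain only the internal lengths. Its weights tend to the constant $f(2)$, so its solution tends to the one above. The omitted constraints on external lengths hold for small $\varepsilon$. Hence $T$ is shorter than $T^*$ by $\varepsilon(1/63+o(1))$. ∎

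## SI Appendix 3

We prove Theorem 3. After collecting some facts about Yule trees (A3.1), we show that the WLS residuals are close to the OLS residuals (A3.2). We then find how the error $u_i$ varies with the depth of taxon $i$ (A3.3), and sum these variations using (3) (A3.4).

The symbols $O$ and $o$ are understood in probability as $n\to\infty$, uniformly over taxa and subclades. Let $\ell$ denote a random branch length, and put

$$\mu=2\,\mathbb E[\ell]\ln n,\qquad \nu=2\,\mathbb E[\ell^2]\ln n,\qquad m=\lceil\mu^{1/4}\rceil .$$

For $i\in C_a$, let $D_i$ be the distance from the root of $C_a$ to $i$, and put $\xi_i=D_i-\mu$. For a subclade $A$ of $C_a$, let $H(A)$ be the largest distance from its root to one of its leaves. For a proper subclade, define

$$\varphi(A)=\tilde D_A-\bar D_A,$$

using the two averages of A1.1. Then $|\varphi(A)|\le H(A)$, and $\varphi(A)$ depends only on the subtree formed by $A$ and its sibling. A *cell* is a subclade whose root is exactly $m$ branches below the root of some $C_a$.

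**A3.1 Properties of Yule trees.** We use the following known facts [16, 17]. In a rooted Yule tree with $N$ leaves, the expected number of subclades with $s<N$ leaves is $2N/(s(s+1))$, and their shapes have the Yule distribution. The number of subclades of any fixed shape, divided by $N$, converges in probability to the limit of its expectation.

**Lemma 6.**

*(a) We have $1/\pi_a=O(1)$, $D_i=O(\mu)$ and $1/D_i=O(1/\mu)$. With probability tending to one, the cells partition the taxa.*

*(b) Over each $C_a$, the mean $\xi^{(a)}$ of $\xi_i$ is $O(1)$, the mean of $\xi_i^2$ is $\nu+O(1)$, and the mean of $|\xi_i|^3$ is $O(\mu^{3/2})$.*

*(c) Every cell has $O(n\mu^{-p-3})$ taxa.*

*(d) $\sum_AH(A)^2=O(n)$.*

*(e) $\sum_{A\subsetneq C_a}\varphi(A)=\kappa_0|C_a|+o(n)$, where $\kappa_0$ depends only on $p$ and the distribution of $\ell$.*

*Proof.* The sizes of the $C_a$ are uniform over the compositions of $n$ into $k$ positive parts, which gives the bound on $1/\pi_a$. Given their sizes, the clades are independent rooted Yule trees. Consider one of them, with $N$ leaves.

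(a) Let $t_i$ be the number of branches above leaf $i$. The growth rule gives, for $z>0$,

$$\mathbb E\sum_iz^{t_i}=\prod_{j=1}^{N-1}\Big(1+\frac{2z-1}{j}\Big)=O(N^{2z-1}).$$

Markov's inequality with $z=2$ and $z=1/4$ shows that, with probability tending to one, all $t_i$ lie between two fixed positive multiples of $\ln N$. The case $z=2$ also gives $\mathbb E\max_it_i^2=O(\ln^2N)$.

(b) We adapt the profile martingale of [18]. Draw each branch length when the branch is created. For complex $\theta$, put $Z_N(\theta)=\sum_i\exp(\theta D_i)$ and $\lambda(\theta)=\mathbb E\exp(\theta\ell)$. Then

$$\mathbb EZ_N(\theta)=\prod_{j=1}^{N-1}\Big(1+\frac{2\lambda(\theta)-1}{j}\Big).$$

Near $\theta=0$, the logarithm of this product is $(2\lambda(\theta)-1)\ln N$ plus a uniformly bounded analytic function, and $M_N=Z_N/\mathbb EZ_N$ is a martingale. Each step replaces one uniformly chosen term of $Z_N$ by two terms of comparable size. Hence

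$$\mathbb E|M_{N+1}-M_N|^2=O\Big(\frac{\mathbb EZ_N(2\operatorname{Re}\theta)}{N\,|\mathbb EZ_{N+1}(\theta)|^2}\Big)=O\big(N^{2\lambda(2\operatorname{Re}\theta)-4\operatorname{Re}\lambda(\theta)}\big).$$

The exponent tends to $-2$ as $\theta\to0$. So $M_N$ is bounded in $L^2$, uniformly on a small disc. By Cauchy's formula its derivatives at 0 are $O(1)$, and $M_N(0)=1$.

Differentiating $\ln Z_N$ now shows that the $q$th cumulant of the empirical distribution of the $D_i$ is $2\,\mathbb E[\ell^q]\ln N+O(1)$. Since $\ln N=\ln n+O(1)$, the cases $q=1,2$ give the first two claims. The case $q=4$ shows that the mean of $\xi_i^4$ is $O(\mu^2)$, which gives the third.

(c) The root splits the leaves into parts of sizes $I$ and $N-I$, with $I$ uniform on $\{1,\dots,N-1\}$. Thus

$$\mathbb E\big[I(I-1)+(N-I)(N-I-1)\big]\le\tfrac23N(N-1).$$

By iteration, the expected sum of $|K|(|K|-1)$ over the cells $K$ is at most $(2/3)^mN^2$. The factor $(2/3)^m$ tends to zero faster than any power of $1/\mu$.

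(d) The expectation is $O\big(N\sum_ss^{-2}\ln^2s+\ln^2N\big)=O(N)$.

(e) Group the terms by sibling pairs. For a rooted Yule tree with $s$ leaves and root subclades $A,B$, let $\phi_s=\mathbb E[\varphi(A)+\varphi(B)]$. Then $|\phi_s|=O(\ln s)$, and we put

$$\kappa_0=\sum_{s\ge2}\frac{2\phi_s}{s(s+1)}. \tag{9}$$

Distinct subclades of the same shape are disjoint. Given the topology, their contributions are therefore independent, identically distributed and bounded. So the law of large numbers holds for the sibling pairs having at most $s_0$ leaves in total. The other pairs have expected absolute contribution $O(N\sum_{s>s_0}s^{-2}\ln s+\ln N)$. Letting $s_0\to\infty$ proves the claim. ∎

**Lemma 7.** *For $0<p\le2$ there is $\beta_p>1$ such that $\kappa_0>0$ whenever $\beta\le\beta_p$.*

*Proof.* Suppose first that all lengths are 1. Let $A$ have at least two leaves, and let $B$ be its sibling. A leaf at depth $t\ge1$ in $A$ has weight $2^{-t}$ in the balanced average. In the other average its weight is proportional to

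$$q(t)=\sum_{j\in B}(t+2+t_j)^{-p},$$

where $t_j\ge0$ is the depth of $j$ in $B$. Since $t+2+t_j\ge3$, we have $q(t+1)/q(t)\ge(3/4)^p>1/2$. So the ratio of the second weight to the first increases strictly with depth. It follows that $\varphi(A)\ge0$, with strict inequality unless all leaves of $A$ have the same depth. Single leaves have $\varphi=0$, and clades with three leaves have $\varphi>0$. Hence (9) is positive.

For a fixed shape, $\varphi$ is continuous in the branch lengths. The tails of (9) are uniformly small over all distributions on $[1,2]$. So $\kappa_0$ stays positive for all distributions on $[1,\beta_p]$, if $\beta_p$ is close enough to 1. ∎

**A3.2 The residuals.** Fix $\tau$. Write $\delta=\delta^0+\sigma$, where $\sigma_{ij}=d^*_{ab}$ for $i\in C_a$ and $j\in C_b$, with $d^*_{aa}=0$. The matrix $\delta^0$ is $T_\tau$-additive: it has the correct lengths inside the $C_a$ and zero lengths on the backbone. Let $g$ be the fit of $\sigma$ on $T_\tau$, let $r=\sigma-g$, and define $u$ in each $C_a$ as in A1.1. The fit of $\delta$ is $\delta^0+g$, so

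$$L_{+1}(T_\tau)-L_{+1}(T^*)=\operatorname{len}(g)+O(1). \tag{10}$$

Let $\rho_{ab}$ be the residual in the definition of $R(\tau)$, and put $\rho_{aa}=0$. Then $\rho=O(1)$, and its normal equations give

$$\sum_b\pi_b\rho_{ab}=0,\qquad\sum_{a<b}\pi_a\pi_b\rho_{ab}d^*_{ab}=R(\tau). \tag{11}$$

We also regard $\rho$ as a matrix on the taxa, constant on each $C_a\times C_b$. By (5) and (11), it is the OLS residual of $\delta$ on $T_\tau$.

**Lemma 8.** *Every branch length of $g$, and every value of $u$, is $O(\sqrt n)$. Moreover, $\sum_{i<j}(r_{ij}-\rho_{ij})^2=O(n^2/\mu^2)$.*

*Proof.* By Lemma 6(a), all weights are at least of order $\mu^{-p}$, and those between different clades are exactly of this order. Since $\|g\|\le\|\sigma\|$, we get $\sum g_{ij}^2=O(n^2)$.

For $i,i'\in C_a$ and $j\notin C_a$ we have $u_i-u_{i'}=g_{ij}-g_{i'j}$. Squaring and summing over $j$ gives $u_i-u_{i'}=O(\sqrt n)$. By Lemma 1, every internal value of $u$, including the value 0 at the root, is an average of leaf values. So all values of $u$ are $O(\sqrt n)$. Each $C_a\times C_b$ contains an entry $g_{ij}=O(1)$. The backbone distances of $g$, and hence its backbone lengths, are therefore $O(\sqrt n)$ too.

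For the second claim, put $\alpha_i=(1+\xi_i/2\mu)^{-p}$. These numbers are bounded above and away from zero. By Taylor's formula and Lemma 6(b), their mean $\alpha^{(a)}$ over $C_a$ is $1+O(1/\mu)$. For $i\in C_a$ and $j\in C_b$ with $a\ne b$,

$$\frac{\delta_{ij}}{2\mu}=\Big(1+\frac{\xi_i}{2\mu}\Big)\Big(1+\frac{\xi_j}{2\mu}\Big)+\frac{d^*_{ab}}{2\mu}-\frac{\xi_i\xi_j}{4\mu^2}.$$

The last two terms have root mean square $O(1/\mu)$ over $C_a\times C_b$. Define

$$\rho'_{ij}=\rho_{ab}\,\frac{(2\mu)^{-p}\,\alpha_i\alpha_j}{w_{ij}\,\alpha^{(a)}\alpha^{(b)}}.$$

Then $\rho'-\rho$ vanishes within clades and has root mean square $O(1/\mu)$ between them.

The matrix $\rho'$ is orthogonal to all $T_\tau$-additive matrices. The row equations follow from (11), and the block equations are trivial. The equations for the backbone branches hold because $\sum_{C_a\times C_b}w_{ij}\rho'_{ij}=(2\mu)^{-p}n^2\pi_a\pi_b\rho_{ab}$.

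Since $\sigma-\rho$ is $T_\tau$-additive, $r$ is the point of this orthogonal complement closest to $\rho$. Hence $\|r-\rho\|\le\|\rho'-\rho\|$, and the bounds on the weights give the claim. ∎

**A3.3 Dependence of the error on depth.** For a cell $K\subset C_a$, define

$$\varepsilon_K^2=\frac1{n|K|}\sum_{i\in K,\,j\notin K}(r_{ij}-\rho_{ij})^2,\qquad \Theta_a=\sum_{b\ne a}\pi_b\rho_{ab}\big(\xi^{(b)}+d^*_{ab}\big).$$

Then $\Theta_a=O(1)$. Lemma 8 and (11) give

$$\sum_K|K|\,\varepsilon_K^2=O(n/\mu^2),\qquad\sum_a\pi_a\Theta_a=2R(\tau). \tag{12}$$

Let $\Omega_K=\max_{i,i'\in K}|u_i-u_{i'}|$, and let $J=[\min_iD_i,\max_iD_i]$.

**Lemma 9.** *For every cell $K\subset C_a$ there is a smooth function $U_K$ on $J$ such that, uniformly,*

$$U_K'(D)=\frac{p\,\Theta_a}{(D+\mu)^2}+o(\mu^{-2})+O(\varepsilon_K\mu^{-3/2}), \tag{13}$$

$$u_i=U_K(D_i)+O(\mu^{-3}\Omega_K)\quad(i\in K),\qquad \Omega_K=O(\mu^{-1}+\varepsilon_K\mu^{-1/2}). \tag{14}$$

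*Proof.* For $i\in K$ and $j\notin K$ we can write

$$\delta_{ij}=D_i+\mu+\zeta_j,\qquad r_{ij}=y_j-u_i,$$

where $\zeta_j$ and $y_j$ do not depend on $i\in K$. For $j\in C_b$ with $b\ne a$, we have $\zeta_j=\xi_j+d^*_{ab}$. For $j\in C_a\setminus K$, we have $\zeta_j=\xi_j+O(m)$. Define

$$U_K(D)=\sum_{j\notin K}\omega_j(D)\,y_j,$$

where the probabilities $\omega_j(D)$ are proportional to $(D+\mu+\zeta_j)^{-p}$. For $D\in J$, all the numbers $D+\mu+\zeta_j$ are of order $\mu$, so each $\omega_j$ is of order $1/n$.

Put $t=D+\mu$. The derivative $U_K'(D)$ is the covariance, under $\omega$, of $-p/(t+\zeta_j)$ and $y_j$. By the definition of $\varepsilon_K$, some $i_0\in K$ satisfies

$$y_j=u_{i_0}+\rho_{i_0j}+e_j,\qquad \frac1n\sum_{j\notin K}e_j^2\le\varepsilon_K^2 .$$

The variable $-p/(t+\zeta_j)$ differs from the constant $-p/t$ by $O(|\zeta_j|/\mu^2)$, so its standard deviation is $O(\mu^{-3/2})$. The terms $e_j$ therefore contribute $O(\varepsilon_K\mu^{-3/2})$ to the covariance.

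The remaining contribution is $G'(D)$, where

$$G=\sum_b\rho_{ab}\frac{S_b}{S},\qquad S_b=\sum_{j\in C_b\setminus K}(t+\zeta_j)^{-p},\qquad S=\sum_bS_b .$$

Let $\zeta^{(b)}$ be the mean of $\zeta_j$ over $C_b\setminus K$. It equals $\xi^{(b)}+d^*_{ab}$ for $b\ne a$, and it is $O(m)$ for $b=a$. By Lemma 6(a)–(c), the mean of $\zeta_j^2$ over this set is $\nu+o(\mu)$, and the mean of $|\zeta_j|^3$ is $O(\mu^{3/2})$. For $q\in\{p,p+1\}$, Taylor's formula shows that the mean of $(t+\zeta_j)^{-q}$ is

$$t^{-q}\Big(1-\frac{q\,\zeta^{(b)}}{t}+\frac{q(q+1)\nu}{2t^2}+o(1/\mu)\Big).$$

As $m^2=o(\mu)$, it follows that

$$\frac{S_b}{S}=\pi_b+O(m/\mu),\qquad \frac{S_b'}{S_b}=-\frac pt-\frac{p(p+1)\nu}{t^3}+\frac{p\,\zeta^{(b)}}{t^2}+o(\mu^{-2}).$$

In particular, $G=O(m/\mu)$ by (11). Now

$$G'=\sum_b\frac{S_b}{S}\,(\rho_{ab}-G)\,\frac{S_b'}{S_b}.$$

The first two terms of $S_b'/S_b$ do not depend on $b$, so they cancel in this sum. After their removal, the summand $b=a$ is $o(\mu^{-2})$, since $\rho_{aa}=0$ and $m^2=o(\mu)$. The other summands add up to $p\,\Theta_a/t^2+o(\mu^{-2})$. This proves (13).

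The row equation of $i\in K$ reads

$$\big(U_K(D_i)-u_i\big)\sum_{j\notin K}w_{ij}=-\sum_{j\in K\setminus\{i\}}w_{ij}r_{ij}.$$

The sum on the left is of order $n\mu^{-p}$. On the right, $w_{ij}\le1$, and $|r_{ij}|\le2\Omega_K$ by (4) and Lemma 1. Lemma 6(c) now gives the first part of (14). It implies that $\Omega_K$ is at most twice the range of $U_K$ on $J$, for large $n$. Since $J$ has length $O(\mu)$, the second part follows from (13). ∎

**A3.4 Proof of Theorem 3.** Let $A$ be a subclade of a cell $K\subset C_a$, possibly $K$ itself. Single leaves contribute nothing to the sum in (3), so assume $|A|\ge2$. Choose a leaf $i(A)\in A$, with different leaves for different $A$. For example, in a planar drawing take the rightmost leaf of the left child.

The depths of the leaves of $A$ lie in an interval of length at most $H(A)$. On this interval,

$$(D+\mu)^{-2}=(2\mu)^{-2}+O\big((|\xi_{i(A)}|+H(A))\,\mu^{-3}\big).$$

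Integrate (13) between the depths of two leaves of $A$, drawn from the two distributions that define $\bar u_A$ and $\tilde u_A$. Using (14), we obtain

$$\bar u_A-\tilde u_A=-\frac{p\,\Theta_a}{4\mu^2}\,\varphi(A)+H(A)\left[o(\mu^{-2})+O\Big(\frac{\varepsilon_K}{\mu^{3/2}}+\frac{|\xi_{i(A)}|+H(A)}{\mu^3}\Big)\right]+O\Big(\frac{\Omega_K}{\mu^3}\Big).$$

A cell $K$ has fewer than $2|K|$ subclades. Lemma 6, (12), (14) and the Cauchy–Schwarz inequality give

$$\sum_AH(A)=O(n),\qquad\sum_AH(A)\,\varepsilon_K=O(n/\mu),$$

$$\sum_AH(A)\big(|\xi_{i(A)}|+H(A)\big)=O(n\sqrt\mu),\qquad\sum_A\Omega_K=O(n/\mu).$$

So the error terms add up to $o(n/\mu^2)$.

Only $O(2^m)=n^{o(1)}$ subclades are not contained in a cell. Each contributes $O(\sqrt n)$ to (3), by Lemma 8, and $O(\mu)$ to the sum of the $\varphi(A)$. The backbone branches contribute $O(\sqrt n)$ to $\operatorname{len}(g)$. All these terms are negligible. By Lemma 1, Lemma 6(e) and (12),

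$$\operatorname{len}(g)=-\frac{p\,\kappa_0\,n}{8\mu^2}\sum_a\pi_a\Theta_a+o(n/\mu^2)=-\frac{p\,\kappa_0\,n}{4\mu^2}\,R(\tau)+o(n/\mu^2).$$

Together with (10), this proves part (i) for $x=1$, with

$$\kappa=\frac{p\,\kappa_0}{16\,\mathbb E[\ell]^2}.$$

For other values of $x$, we bound the negative fitted lengths. A branch belonging to a cell $K$ has fitted length at least $1-\Omega_K$, so it can be negative only if $\Omega_K>1$. In that case (14) gives $\Omega_K\le\Omega_K^2=O(\varepsilon_K^2/\mu)$. By (12), the negative lengths inside cells have total absolute value $O(n/\mu^3)$. The other $O(2^m)$ branches contribute $O(2^m\sqrt n)$. Both amounts are $o(n/\mu^2)$, which proves part (i).

For part (ii), Lemma 7 gives $\kappa>0$. If $\tau\ne\tau^*$, there are four backbone leaves on which $\tau$ displays $ab|cd$ and $\tau^*$ displays $ac|bd$. Branch lengths are at least 1, so $\rho_{ad}+\rho_{bc}-\rho_{ac}-\rho_{bd}\ge2$. One of these residuals has absolute value at least $1/2$, and hence $R(\tau)\ge\frac14\min_a\pi_a^2$. By Lemma 6(a), this is bounded away from zero in probability. There are finitely many topologies $\tau$, so part (i) completes the proof. ∎
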